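# A Necessary and Sufficient Dwell-Time Condition for Decreasing a Polynomial Control Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a polynomial control Lyapunov function (CLF) for a polynomial switched plant can be kept decreasing, on a bounded sublevel set, by a controller with a positive minimum dwell time. The initial instant counts as a switch. Ravanbakhsh and Sankaranarayanan gave a sufficient condition for this. We replace it by one that is also necessary. For a prescribed polynomial rate of decrease, the condition involves a computable number of Lie derivatives, and it is exact up to a factor arbitrarily close to one in the rate. When it holds, a memoryless controller gives invariance, asymptotic stability and the longest dwell time possible at its rate.

For rational data and semialgebraic regions, it follows that one can decide whether a template contains a CLF admitting a dwell time at some positive multiple of the prescribed rate. Our bound on the number of derivatives is too large for direct computation. If the CLF is no longer required to decrease, the existence of a stabilizing controller with a dwell time becomes undecidable, even when a quadratic CLF is given.

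## I. Introduction

This article aims to determine exactly which polynomial CLFs can be enforced by a switching controller with a minimum dwell time. A CLF offers, at each nonzero state, a mode in which it decreases. However, the time for which that mode remains usable may tend to zero near the equilibrium, and the resulting controller cannot be implemented.

Ravanbakhsh and Sankaranarayanan [1, Theorem 1] exclude this for *non-zeno* CLFs, whose second derivative along each mode is controlled by the rate of decrease. They obtain a dwell time, an invariant region and asymptotic stability. Their hypothesis is not necessary, so its failure says nothing about the CLF.

The obstacle to an exact condition is that dwell time concerns flows, which are transcendental, over a time interval that does not shrink near the equilibrium. On such an interval the error of a Taylor polynomial in time can far exceed the decrease to be certified. We show that finitely many Taylor coefficients nevertheless settle the question. The contributions are the following.

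1. For polynomial data, we give a finite condition that is necessary for a dwell time at a prescribed rate, and sufficient at every smaller multiple of that rate (Theorem 1). Modes may carry inputs that are held constant between switches.
2. We show that polynomial rates lose no generality if any positive definite rate is acceptable. In particular, every polynomial non-zeno CLF is covered (Theorem 2). The inclusion is strict (Example 1).
3. We show that template synthesis is decidable for rational data and a rate prescribed up to a constant (Corollary 1). We also show that the decrease requirement cannot simply be dropped from a decidable characterization (Theorem 3).

### A. Related Work

CLFs go back to Artstein [3]. Sample-and-hold feedback stabilizes every asymptotically controllable system, but may need ever faster sampling near the equilibrium [4]. For switched linear systems a bounded sampling rate suffices [7]. The difficulty also disappears when the target is a set around the equilibrium, as in [2], [8].

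For asymptotic stability of nonlinear systems, the closest results besides [1] come from event-triggered control [5], [6]. Proskurnikov and Mazo [6] retain any fixed fraction of a known rate. They prove a dwell time when the closed-loop field is dominated by the gradient of the CLF and makes a uniformly obtuse angle with it. These are sufficient conditions. They have the advantage of explicit dwell-time estimates, and [5], [6] allow non-polynomial data.

Liu, Zhan and Zhao [9] show that finitely many Lie derivatives decide whether a polynomial inequality persists for *some* positive time from a given state. We need one time that works for *all* states, which their argument does not provide.

Our proof uses Carleman linearization [10] and Khovanskii's finiteness theorem [11]. The idea of bounding a Łojasiewicz exponent by counting complex points on a curve of critical points is Gabrielov's [12]. We adapt it to a max-min-max of matrix exponentials. Stability of polynomial vector fields was recently proved undecidable [14], [15], and Theorem 3 is a reduction from [15].

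## II. Preliminaries

### A. Notations

We write $I=[-1,1]$, and $\|\cdot\|$ for the Euclidean norm. A vector field $f_q$ has flow $\Phi_q^t$ and Lie derivative $L_qh=\nabla h\cdot f_q$. We put $\dot V_q=L_qV$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

### B. System Model

**Definition 1 (Plant).** A plant has mode set $Q=\{1,\dots,k\}\times I^p$ and dynamics $\dot x=f_q(x)$ on $\mathbb R^n$. For $q=(i,u)$ with $i$ fixed, $f_q(x)$ is polynomial in $(x,u)$.

The model of [1] is the case $p=0$. As there, a *memoryless controller* is a map $\mathsf{switch}(q,x)$ from the current mode and state to the next mode.

A *trace* is a solution on $[0,\infty)$ whose mode is constant on the intervals $[t_j,t_{j+1})$, where $0=t_0<t_1<\cdots$. The last interval may be infinite. The trace has *dwell time* $\delta$ if $t_{j+1}-t_j\ge\delta$ for all $j\ge0$.

The first interval is thus counted, as in [6, Definition 4]. The definition in [1] omits it, although the controller of [1], initialized as in its proof, meets this stronger requirement. Our necessity statements use the convention.

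### C. Problem Statement

Let $P$ be compact with $0$ in its interior. Let $V$ be a polynomial with $V(0)=0$ and $V>0$ on $P\setminus\{0\}$. Put
$$P^*=\{x\in P: V(x)<\min_{\partial P}V\}.$$

**Definition 2 (Rate).** A rate is a continuous function $\alpha_q(x)$ on $Q\times P$ that vanishes for $x=0$ and is positive otherwise. It is *polynomial with exponent $m$*, where $m\ge2$ is even, if it is polynomial in $(x,u)$ for each $i$ and $\alpha_q(x)\ge c\|x\|^m$ on $Q\times P$.

By the Łojasiewicz inequality [16], every polynomial rate has an exponent. A trace *has rate $\alpha$* if at all times
$$x\in P\quad\text{and}\quad \dot V_q(x)\le-\alpha_q(x).\tag{1}$$
An arc starting in $P^*$ cannot reach $\partial P$ while $V$ is nonincreasing. So only the inequality in (1) ever needs checking.

**Problem 1.** Determine whether there is $\delta>0$ such that every state of $P^*$ starts a trace with rate $\alpha$ and dwell time $\delta$. If so, find a controller producing such traces.

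## III. Controller Synthesis

The function $V$ is a CLF if $\min_q\dot V_q<0$ on $P\setminus\{0\}$. For $p=0$, the *non-zeno* condition of [1] provides constants $\epsilon_q,\Lambda>0$ and differentiable functions $\phi_q$, positive off the origin, such that on $P$
$$L_q^2V\le\Lambda\phi_q,\qquad L_q\phi_q\le\Lambda\phi_q,\qquad \min_q(\dot V_q+\epsilon_q\phi_q)<0\ \ (x\ne0).\tag{2}$$
It is also assumed in [1] that some mode vanishes at the origin.

### A. Order-$N$ CLF

**Definition 3 (Order-$N$ CLF).** Let $\alpha$ be a polynomial rate, let $g_q=\dot V_q+\alpha_q$, and let $N\ge1$. We call $V$ an order-$N$ CLF for $\alpha$ if
$$(\exists\theta>0)(\forall x\in P^*)(\exists q\in Q)(\forall t\in[0,\theta])\qquad \sum_{j=0}^N\frac{t^j}{j!}L_q^jg_q(x)\le t^N.\tag{3}$$

The tolerance $t^N$ does not shrink with $x$, so near the origin it is much larger than the rate. This makes necessity easy. The substance of Theorem 1 is that (3) becomes sufficient for large $N$.

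To define the controller, let $\alpha$ be any rate and $x\in P^*$. The *holding time* $T_q^\alpha(x)$ is the supremum of those $T\ge0$ for which (1) holds at $\Phi_q^tx$ for all $t\in[0,T)$. Put
$$\delta(\alpha)=\inf_{x\in P^*}\max_{q\in Q}T_q^\alpha(x).$$
Let $\hat q(x)$ be a maximizing mode. The controller starts in mode $\hat q(x(0))$ and applies
$$\mathsf{switch}(q,x)=\begin{cases}q&\text{if }T_q^\alpha(x)>0,\\ \hat q(x)&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 1.** *The maximum above is attained. Every $\delta$ that solves Problem 1 satisfies $\delta\le\delta(\alpha)$. If $\delta(\alpha)>0$, the traces of (4) have rate $\alpha$ and dwell time $\delta(\alpha)$, the set $P^*$ is positively invariant, and the origin is asymptotically stable with respect to $P^*$.*

Problem 1 therefore asks whether $\delta(\alpha)>0$.

**Theorem 1.** *There is a computable function $N_0(n,p,d,m)\le2^{(m^n+p+d)^{O(1)}}$ with the following property. Let $\alpha$ be a polynomial rate with exponent $m$, and let $f$, $V$ and $\alpha$ have degree at most $d$.*

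*(a) Suppose $V$ is an order-$N$ CLF for $\alpha$ with $N\ge N_0$, and let $\lambda>1$. Then $\delta(\alpha/\lambda)>0$. Under the controller (4) for the rate $\alpha/\lambda$:*

1. *all traces from $P^*$ have dwell time $\delta(\alpha/\lambda)$, and no controller of any kind guarantees a longer one at this rate;*
2. *$P^*$ is positively invariant;*
3. *the origin is asymptotically stable with respect to $P^*$.*

*(b) Conversely, suppose Problem 1 has a solution for $\alpha$. Then $V$ is an order-$N$ CLF for $\alpha$ for every $N\ge1$.*

The order $N_0$ does not depend on $P$, on $k$, or on any coefficient. Hence, for $N\ge N_0$,
$$\sup\{\epsilon>0:\delta(\epsilon\alpha)>0\}=\sup\{\epsilon>0: V\text{ is an order-}N\text{ CLF for }\epsilon\alpha\},\tag{5}$$
with $\sup\emptyset=0$. The next theorem removes the prescribed rate.

**Theorem 2.** *For all $n,p,k,d$ there are an even number $m_0$ and an order $N$ such that, whenever $f$ and $V$ have degree at most $d$, the following are equivalent:*

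1. *$\delta(\alpha)>0$ for some rate $\alpha$, polynomial or not;*
2. *$V$ is an order-$N$ CLF for $\epsilon\|x\|^{m_0}$, for some $\epsilon>0$.*

*Every polynomial non-zeno CLF satisfies these conditions.*

We do not know how to compute $m_0$. Lemma 1 and both theorems are proved in the Appendix.

### B. Implementation

The controller can be self-triggered. At a switch it predicts the holding times, selects the longest, and sets a timer. Exact maximization is unnecessary. Holding a mode for a time that is at most its own holding time and at least $\frac12\min(1,\max_qT_q^\alpha(x))$ gives dwell time $\frac12\min(1,\delta(\alpha))$. One can also sample $\hat q$ with any period up to $\delta(\alpha)$.

Our proof gives no formula for $\delta(\alpha)$. The self-triggered form does not need one. By Lemma 1, every dwell time proved for another controller at the same rate, including the estimate in [1], is a lower bound for $\delta(\alpha)$.

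## IV. Discovering Control Lyapunov Functions

Consider a template $V_{\mathbf c}=\sum_j\mathbf c_jm_j(x)$ with fixed monomials $m_j$ and unknown coefficients $\mathbf c\in C_0$.

**Corollary 1.** *Let the plant and the polynomial rate $\alpha$ have rational coefficients, and let $P$ and $C_0$ be semialgebraic over $\mathbb Q$. Consider the set of $\mathbf c\in C_0$ for which $V_{\mathbf c}$ is positive definite on $P$ and Problem 1 is solvable for some positive multiple of $\alpha$. This set is semialgebraic, a description of it is computable, and its emptiness is decidable. For rational $\mathbf c$ in the set, the number (5) is algebraic and computable.*

*Proof.* Find an exponent by testing $m=2,4,\dots$ with Tarski's decision procedure. For $N=N_0$, condition (3) for $\epsilon\alpha$ is a first-order formula over the reals in $(\mathbf c,\epsilon)$. Apply (5) and quantifier elimination [16]. ∎

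If no rate is prescribed, one can try $\|x\|^2,\|x\|^4,\dots$ in turn. By Theorem 2, this search succeeds exactly when the template contains a CLF with a dwell time at some rate.

One might prefer to let $V$ increase temporarily and ask only for stability. No decidable characterization is then possible.

**Theorem 3.** *Consider plants with rational coefficients, $k=2$ and $p=0$, for which $\|x\|^2$ is a CLF near the origin. No algorithm decides whether such a plant can be locally asymptotically stabilized with a positive dwell time.*

The proof is in the Appendix.

### A. Extension to Control-Affine Systems

In [1], an input polytope is replaced by its vertices. This preserves the CLF property but can destroy the dwell time. Take $\dot x=u$ with $u\in I$, $P=I$ and $V=x^2$. A vertex input keeps $V$ decreasing for time at most $|x|$. Holding $u=-x(0)$ gives the rate $x^2$ for a full time unit.

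Definition 1 avoids this loss. A polytope with vertices $v_0,\dots,v_p$ is the image of $I^p$ under the polynomial map $\pi_p$, where
$$\pi_0=v_0,\qquad \pi_j=(1-u_j^2)\pi_{j-1}+u_j^2v_j.$$
Theorem 1 thus also characterizes positive inter-event times for polynomial systems with held inputs in a polytope, whether or not they are affine in the input.

## V. Evaluation

We test the scope of the results on three examples, each verified analytically.

**Example 1 (The non-zeno condition is not necessary).** Let $z=(x,y)$, let $P$ be the unit disc, and take $V=\|z\|^2/2$. Let $f_q=(-y,x)-h_q(z)z$ with
$$h_1=(y^2+x^4)(x^2-y^2),\qquad h_2=(9x^2+y^2)(2y^2-x^2).$$
The polar angle grows at unit speed, and $\dot V_q=-h_q\|z\|^2$. The quartic parts of $h_1$ and $h_2$ have means $-1/4$ and $-1/2$ on the unit circle, so both modes are unstable foci.

On $P$ we have $h_1\ge\|z\|^6/80$ where $y^2\le0.9x^2$, and $h_2\ge\|z\|^6/80$ where $y^2\ge0.6x^2$. These cones overlap in angles larger than $0.09$. Hence $\delta(\|z\|^8/80)\ge0.09$, and (3) holds for this rate and every $N$.

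At $z=(s,-s^2)$ with small $s>0$, only mode 1 decreases $V$. There $\dot V_1\sim-2s^8$ and $L_1^2V\sim2s^7$. Condition (2) would force $L_1^2V\le(\Lambda/\epsilon_1)|\dot V_1|$, so it fails for every choice of the $\phi_q$. The angle condition of [6] also fails, since $f_q$ becomes orthogonal to $\nabla V$ as $z\to0$.

**Example 2 (The order must grow with the degree).** On the disc of radius $1/2$, take
$$f_\pm=(-x\pm y,\ x^2y-y^5),\qquad V=\|z\|^2/2,\qquad \alpha=(x^2+y^6)/2.$$
Then $\min_\pm g_\pm\le-x^2/4-y^6/2$, so $V$ is a CLF. For any rate $\epsilon\alpha$, evaluate (3) with $N=2$ at $z=(0,y)$ and $t=y^3$. In both modes the left side is $y^5+O(y^6)$, which exceeds $t^2$ for small $y>0$. Theorem 1(b) gives $\delta(\epsilon\alpha)=0$.

Now replace $V$ by $V^j$ and $\alpha$ by $jV^{j-1}\alpha$. This changes no holding time. The original $g_\pm$ have Lie derivatives $O(\|z\|^2)$, so the better mode keeps $g\le0$ for $t\le c\|z\|^4$. For later small $t$, the new $g$ is at most $C\|z\|^{2j}\le Ct^{j/2}$. With $j=2N+2$, Taylor's formula gives (3). So no order depending only on $n$, $p$ and $k$ is sufficient.

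**Example 3 (The mode cannot always be selected semialgebraically).** On the ball of radius $1/2$ in $\mathbb C^2$, let $V=\|z\|^2/2$ and
$$f_\pm=(\mathrm iz_1,\mathrm i\sqrt2z_2)-h_\pm(z)z,\qquad h_\pm=(\operatorname{Im}z_1)^2+(\operatorname{Im}z_2\mp\|z\|^2)^2+(|z_1|^2-|z_2|^2)^2.$$
The direction $w=z/\|z\|$ rotates in the same way in both modes.

First, $\delta(\epsilon\|z\|^6)\ge1/2$ for small $\epsilon$. Otherwise, from some state of norm $r>0$, each mode reaches $\{h_\pm<\epsilon\|z\|^4\}$ at a time $t_\pm\le1/2$, with norm in $[r/2,r]$. At these times $|z_1|\ge\|z\|/2$, and $\arg z_1$ is within $C\sqrt\epsilon\,r$ of $\pi\mathbb Z$. Thus $|t_+-t_-|\le C\sqrt\epsilon\,r$. But $\pm\operatorname{Im}w_2(t_\pm)\ge r/4$, so $\sqrt2|t_+-t_-|\ge r/2$, a contradiction.

Next, suppose a semialgebraic selection of modes has holding times at least $\delta\in(0,1)$ for some rate. Identify the punctured cone $|z_1|=|z_2|$ in $P^*$ with $(0,1/2)\times\mathbb T^2$ through $(\|z\|,w)$. Let $E$ be the part of it where mode $+$ is selected.

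The function $h_\pm$ vanishes at $z^\pm=(r/\sqrt2,\sqrt{r^2/2-r^4}\pm\mathrm ir^2)$. Hence $\Phi_-^{-t}z^-\in E$ and $\Phi_+^{-t}z^+\notin E$ for $0\le t<\delta$ and small $r$. As $r\to0$, both points tend to $(0,w(t))$, where $w(t)=(e^{-\mathrm it},e^{-\mathrm i\sqrt2t})/\sqrt2$.

This arc therefore lies in $\overline{\partial E}\setminus\partial E$, where $\partial E$ is the boundary relative to the punctured cone. Since $\dim\partial E\le2$, that set and its Zariski closure have dimension at most one [16, §2.8]. But the arc is Zariski dense in $\mathbb T^2$, by analytic continuation and Kronecker's theorem. So no such selection exists, although the test (3) is semialgebraic. This is why (4) uses predicted flows.

## VI. Conclusion

For polynomial plants, CLFs and rates, a computable number of Lie derivatives determines the supremum of the multiples of the rate that are compatible with a positive dwell time. This replaces the sufficient condition of [1] by a characterization and makes the corresponding synthesis problem decidable. The main weakness is the size of $N_0$. Reducing it, computing $m_0$, and computing a lower bound on the dwell time are left open.

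## Appendix: Proofs

We use the following published facts.

- **(K) Khovanskii's bound** [11], [13, §3]. Let $Z\subset\mathbb R^\nu$ be the common zero set of finitely many real polynomials of degree at most $\beta$ in the coordinates $y$ and in $e^{y_j},\cos y_j,\sin y_j$ for $j\in\mathcal J$. Suppose $|y_j|\le1$ on $Z$ for $j\in\mathcal J$. Then the number of connected components of $Z$ is at most an explicit function of $\nu$ and $\beta$, of size $2^{O(\nu^2)}(\nu\beta)^{O(\nu)}$.
- **(C) Curve selection** [17]. If $a$ is in the closure of a semianalytic set $A$, there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=a$ and $\gamma(r)\in A$ for small $r>0$.
- **(D) Nonsmooth calculus** [18, Ch. 2]. For a smooth family of functions with compact parameter set, a directional derivative of the maximum is the maximum of the directional derivatives of the active functions. At a local maximum of a Lipschitz function on $\mathbb R^n$, zero is a convex combination of limits of gradients at nearby points of differentiability.
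- **(U) Uniform exponents** [19], [20]. Let $h(a,r)$ be definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. There is $m_1$ with the following property. For each $a$ such that $h(a,r)>0$ for small $r>0$, we have $h(a,r)\ge r^{m_1}$ for small $r>0$. The threshold may depend on $a$.

### Proof of Lemma 1

Suppose $q_j\to q$ and $T^\alpha_{q_j}(x)\ge T$, with $T$ finite. The corresponding arcs lie in $P$ and converge uniformly on $[0,T]$ to the arc of $q$. Condition (1) is closed, so $T_q^\alpha(x)\ge T$. The holding time is thus upper semicontinuous on the compact set $Q$ and attains its maximum.

The first mode of a trace with rate $\alpha$ and dwell time $\delta$ has holding time at least $\delta$. This gives $\delta\le\delta(\alpha)$.

We have $T_q^\alpha(\Phi^t_qx)=T_q^\alpha(x)-t$ for $t\le T_q^\alpha(x)$. So (4) keeps each selected mode for exactly its holding time, which is at least $\delta(\alpha)$. The trace therefore exists for all time and satisfies (1).

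Since $V$ is nonincreasing and positive definite on the compact set $P$, we get invariance and Lyapunov stability. If $V(x(t))$ had a positive limit, $x(t)$ would stay away from $0$. Then $\dot V$ would be bounded above by a negative constant, which is impossible. ∎

### A gap lemma

**Lemma 2.** *There is a computable function $M(S)\le2^{S^{O(1)}}$, $S\geq 2$, with the following property. For $i=1,\dots,k$ and $z=(\xi,u,s)\in I^n\times I^p\times I^2$, let*
$$F_i(\tau,z)=R_i\big(\tau,z,e^{\tau B_i(z)}\big),$$
*where $B_i$ is a square matrix of real polynomials and $R_i$ is a real polynomial. Suppose that $n$, $p$, the sizes of the matrices and all degrees are at most $S$. Put*
$$\Delta(\tau)=\max_\xi\ \min_{i,u}\ \max_s\ F_i(\tau,\xi,u,s).$$
*If $N>M(S)$ and $\Delta(\tau)\le C\tau^N$ for all small $\tau>0$, then $\Delta(\tau)\le0$ for all small $\tau>0$.*

*Proof.* **Step 1: $\Delta(\tau)$ is a critical value.** Let $D_\xi$ be the vector of operators $(1-\xi_\iota^2)\,\partial/\partial\xi_\iota$, and define $D_u$ and $D_s$ likewise. Let $0\le j\le n$ and $0\le l\le n+p$.

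Fix $\tau$. We claim that there are indices $i_j$, points $\xi,u_j,s_{jl}$ of the cubes, and weights $w_{jl}\ge0$ such that $F_{jl}=F_{i_j}(\tau,\xi,u_j,s_{jl})$ and $v=\Delta(\tau)$ satisfy
$$\begin{gathered}F_{jl}=v,\quad D_sF_{jl}=0\quad(\text{all }j,l),\qquad \sum_lw_{jl}D_uF_{jl}=0\quad(\text{all }j),\\ \sum_{j,l}w_{jl}D_\xi F_{jl}=0,\qquad \sum_{j,l}w_{jl}=1.\end{gathered}\tag{6}$$

Write each cube coordinate as the sine of an angle. This gives smooth periodic functions $\tilde F_i(\tilde\xi,\tilde u,\tilde s)$. The function $\psi=\min_{i,\tilde u}\max_{\tilde s}\tilde F_i$ is Lipschitz.

Call $a\in\mathbb R^n$ *represented at* $\tilde\xi$ if there are $i$, $\tilde u$, points $\tilde s_0,\dots,\tilde s_{n+p}$ and convex weights $w_l$ such that, evaluating at $(\tilde\xi,\tilde u,\tilde s_l)$,
$$\tilde F_i=\psi(\tilde\xi),\qquad \nabla_{\tilde s}\tilde F_i=0,\qquad \sum_lw_l\nabla_{(\tilde\xi,\tilde u)}\tilde F_i=(a,0).$$
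By periodicity and compactness, the set of such pairs $(\tilde\xi,a)$ is closed.

Suppose $\psi$ is differentiable at $\tilde\xi$, and let $(i,\tilde u)$ attain the minimum there. As a function of both arguments, $\max_{\tilde s}\tilde F_i$ dominates $\psi$, with equality at $(\tilde\xi,\tilde u)$. By (D), for every direction $\omega\in\mathbb R^{n+p}$,
$$\max_{\tilde s\text{ active}}\nabla_{(\tilde\xi,\tilde u)}\tilde F_i\cdot\omega\ \ge\ (\nabla\psi,0)\cdot\omega.$$
So $(\nabla\psi,0)$ lies in the convex hull of the compact set of active gradients. By Carathéodory's theorem, $\nabla\psi$ is represented at $\tilde\xi$.

At a maximizer of $\psi$, (D), closedness and Carathéodory's theorem now express $0$ as a convex combination of $n+1$ represented vectors. Multiply the two sets of weights, and multiply each angular derivative by the cosine of its angle. This gives (6).

**Step 2: a differential identity.** Fix the indices $i_j$. Regard (6) as a system in the complex unknowns $\tau,v,\xi,u_j,s_{jl},w_{jl}$, and put $\Theta=\sum w_{jl}\partial_\tau F_{jl}$. Along any analytic curve of solutions,
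$$v'=\Theta\,\tau'.\tag{7}$$

Indeed, $v'=\sum w_{jl}(F_{jl})'$. By the chain rule, a coordinate $\xi_\iota$ contributes $\xi_\iota'A$ to this sum, where $A=\sum w_{jl}\partial_{\xi_\iota}F_{jl}$. By (6), $(1-\xi_\iota^2)A\equiv0$. Analyticity forces either $A\equiv0$ or $\xi_\iota\equiv\pm1$, so the contribution vanishes. The same argument applies to the coordinates of $u_j$ and $s_{jl}$.

**Step 3: counting values of $\tau$.** For $v_0\in\mathbb C$, let $Z(v_0)$ be the set of complex solutions of (6) such that $v=v_0$, $\Theta\ne0$, and every matrix $\tau B_{i_j}(\xi,u_j,s_{jl})$ has spectral radius at most $1$. We show that $\tau$ takes at most $M(S)$ values on $Z(v_0)$.

For a matrix function $H$ and a partial derivative $\partial$,
$$\exp\begin{pmatrix}H&\partial H\\0&H\end{pmatrix}=\begin{pmatrix}e^H&\partial e^H\\0&e^H\end{pmatrix}.$$
Collect these blocks, for all the matrices $H=\tau B_{i_j}(\xi,u_j,s_{jl})$ and all first partial derivatives, into one block diagonal matrix $\mathbf H$ of size $h$. Its eigenvalues are those of the matrices $H$. Both $\Theta$ and the equations (6) are polynomial in the unknowns and the entries of $E=e^{\mathbf H}$.

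By the Jordan decomposition, the statement "$E=e^{\mathbf H}$ and $\mathbf H$ has spectral radius at most $1$" holds exactly when there are complex matrices $Y,\tilde Y,J$, a diagonal matrix $\mu=\operatorname{diag}(\mu_1,\dots,\mu_h)$ and real numbers $\sigma_\iota$ with
$$\begin{gathered}Y\tilde Y=\mathrm{Id},\qquad \mathbf H=Y(\mu+J)\tilde Y,\qquad \mu J=J\mu,\qquad J^h=0,\\ E=Ye^\mu\Big(\sum_{a<h}J^a/a!\Big)\tilde Y,\qquad |\mu_\iota|^2+\sigma_\iota^2=1.\end{gathered}$$
Express $\Theta\ne0$ as $\zeta\Theta=1$ with a new unknown $\zeta$, and separate real and imaginary parts. Then $Z(v_0)$ is a projection of a set $\hat Z$ of the form in (K). The number of variables and the degrees are bounded by fixed polynomials in $S$. Let $M(S)$ be the resulting bound on the number of components of $\hat Z$.

The function $\tau$ is locally constant on $\hat Z$. Otherwise (C) would give an analytic curve in $\hat Z$ along which $\tau$ varies. This contradicts (7), since $v'=0$ and $\Theta\ne0$ on that curve. Hence $\tau$ takes at most $M(S)$ values.

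**Step 4: conclusion.** Suppose $\Delta>0$ along a sequence $\tau\downarrow0$. Pass to a subsequence on which the indices of Step 1 are fixed and the other unknowns converge. By (C), there is a real analytic curve of solutions of (6) with $\tau(0)=v(0)=0$ and
$$\tau(r)>0,\qquad 0<v(r)\le C\tau(r)^N\qquad\text{for small }r>0.$$
Let $a$ and $b$ be the orders of vanishing of $\tau$ and $v$ at $0$. Then $b\ge Na$. Reparametrize analytically so that $v=r^b$, and extend the curve to a complex disc, where it still solves (6). Shrink the disc so that the spectral condition of Step 3 holds and $\tau$ takes each value at most $a$ times.

For small $r_0>0$, consider the $b$ points $r_0e^{2\pi\mathrm i\nu/b}$, $0\le\nu<b$. At each of them $v=r_0^b$ and $v'\ne0$, so $\Theta\ne0$ by (7). They give points of $Z(r_0^b)$ with at least $b/a\ge N$ distinct values of $\tau$. This contradicts $N>M(S)$. ∎

### Estimates on a single arc

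Let $\alpha$ be polynomial with exponent $m$, and put $K=m^3$. Let $\mathbf m(x)$ be the column of all monomials in $x$ of degree less than $K$, including $1$. For $q=(i,u)$, separate terms according to their degree in $x$:
$$L_q\mathbf m=A_i(u)\mathbf m+O(\|x\|^K),\qquad g_q=\gamma_i(u)^{\mathsf T}\mathbf m+O(\|x\|^K).$$
Here $A_i$ and $\gamma_i$ are polynomial in $u$, and the remainders are uniform on $Q\times P$. The Carleman approximation of $g_q(\Phi_q^tx)$ is
$$\hat g_q(t,x)=\gamma_i(u)^{\mathsf T}e^{tA_i(u)}\mathbf m(x).$$
Choose $\kappa\ge1$ with $\|f_q(x)-f_q(0)\|\le\kappa\|x\|$ on $Q\times P$.

**Lemma 3.** *There are constants $C_1,C_2$ with the following property. Let $x(t)$, $0\le t\le\ell\le1/(4\kappa)$, be an arc of mode $q$ inside $P$. Put $x=x(0)$, $b=f_q(0)$ and $\rho=(\|x\|^2+\|b\|^2)^{1/2}$. Then for $t,t'\in[0,\ell]$:*

*(i) $\|x(t)\|\le2\big(\|x(t')\|+|t-t'|\,\|b\|\big)$;*

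*(ii) if $\varepsilon\ge0$ and $g_q\le\varepsilon$ along the arc, then $\ell^{m+1}\|b\|^m\le C_1(\|x\|^2+\varepsilon)$;*

*(iii) $|g_q(x(t))-\hat g_q(t,x)|\le C_2\rho^K$.*

*Proof.* Part (i) is Gronwall's inequality, applied forward or backward in time.

For (ii), part (i) gives $\|x(t)-x-tb\|\le\frac12(\|x\|+t\|b\|)$. Hence $t\|b\|\le2\|x(t)\|+3\|x\|$. For $t\ge\ell/2$ it follows that
$$(\ell\|b\|)^m\le C\big(\alpha_q(x(t))+\|x\|^2\big).$$
Since $0\le V\le C\|\cdot\|^2$ on $P$, we also have
$$\int_0^\ell\alpha_q(x(t))\,dt\le V(x)+\varepsilon\ell\le C\|x\|^2+\varepsilon.$$
Integrating the first inequality over $[\ell/2,\ell]$ proves (ii).

For (iii), part (i) gives $\|x(t)\|\le3\rho$. Both remainders above are therefore $O(\rho^K)$ along the arc. Variation of constants gives $\mathbf m(x(t))=e^{tA_i(u)}\mathbf m(x)+O(\rho^K)$, and (iii) follows. ∎

### Proof of Theorem 1

Along any arc inside $P$, Taylor's formula gives, uniformly in $q$ and $x$,
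$$\Big|g_q(\Phi_q^tx)-\sum_{j=0}^N\frac{t^j}{j!}L_q^jg_q(x)\Big|\le C_Nt^{N+1}.\tag{8}$$

**Part (b).** The first mode of the trace from $x$ keeps $g_q\le0$ on $[0,\delta]$. By (8), condition (3) holds with $\theta=\min(\delta,1/C_N)$.

**Part (a).** By Lemma 1, it suffices to prove $\delta(\alpha/\lambda)>0$.

*Removing the tolerance.* Put $x=\tau\xi$ and $q=(i,u)$, with $b$ and $\rho$ as in Lemma 3. Define
$$F_i(\tau,\xi,u,s)=s_2^2\Big[\hat g_q(\tau s_1^2,x)-C_2\rho^K\Big]+(1-s_2^2)\Big[\tau^{m+1}\|b\|^m-C_1\|x\|^2\Big].$$
Since $m$ and $K$ are even, this has the form required in Lemma 2, with $B_i=s_1^2A_i(u)$. The matrices have size at most $K^n$, and all degrees are bounded by a fixed polynomial in $m$ and $d$. The constants $C_1,C_2$ enter only as coefficients. We can therefore take a computable $S\le(m^n+p+d)^{O(1)}$. Set $N_0=M(S)+1$.

For small $\tau$, the cube $\tau I^n$ lies in $P^*$, and all arcs of duration $\tau$ starting in it stay in $P$. For each $x$ in this cube, (3) and (8) supply a mode with $g_q\le2\tau^N$ on $[0,\tau]$. For that mode, the first bracket is at most $2\tau^N$ by Lemma 3(iii). The second is at most $2C_1\tau^N$ by Lemma 3(ii).

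Thus $\Delta(\tau)\le C\tau^N$. By Lemma 2, we can fix a small $\tau>0$ with $\Delta(\tau)\le0$. From now on, constants may depend on $\tau$.

For every $x\in\tau I^n$, there is now a mode for which both brackets are nonpositive for all $s_1$. The second bracket gives $\|b\|\le C\|x\|^{2/m}$, and hence $\rho\le C\|x\|^{2/m}$. The first bracket and Lemma 3(iii) then give
$$g_q(\Phi_q^tx)\le2C_2\rho^K\le C\|x\|^{2m^2}\qquad(0\le t\le\tau).\tag{9}$$

*States near the origin.* Keep this mode, and let $y=\Phi_q^tx$ with $t\le\tau/2$. We must compare the error in (9) with the rate at $y$. Apply Lemma 3(ii) to the arc of duration $\tau/2$ starting at $y$:
$$\|b\|^m\le C\big(\|y\|^2+\|x\|^{2m^2}\big).$$
By Lemma 3(i), $\|x\|\le2(\|y\|+\|b\|)$. Hence $\|x\|^m\le C(\|y\|^2+\|x\|^{2m^2})$. For small $\|x\|$ the last term is absorbed, leaving $\|x\|^m\le C\|y\|^2$. Then (9) yields
$$g_q(y)\le C\|y\|^{4m}\le C\|y\|^{3m}\alpha_q(y).$$
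Also, $\|y\|\le2(\|x\|+\|b\|)\le C\|x\|^{2/m}$. So there is $r>0$ such that $\|x\|\le r$ implies $g_q(y)\le(1-1/\lambda)\alpha_q(y)$. This says that $\dot V_q(y)\le-\alpha_q(y)/\lambda$. Therefore $T_q^{\alpha/\lambda}(x)\ge\tau/2$.

*Other states.* Let $x\in P^*$ with $\|x\|\ge r$. Condition (3) at $t=0$ supplies a mode with $g_q(x)\le0$. Thus $\dot V_q+\alpha_q/\lambda\le-(1-1/\lambda)cr^m$ at $x$. The Lie derivative of this function is bounded on $Q\times P$. So the function stays negative for a positive time independent of $x$.

Together, the two cases give $\delta(\alpha/\lambda)>0$. ∎

### Proof of Theorem 2

We find $m_0=m_0(n,p,k,d)$ such that condition 1 implies $\delta(\epsilon\|x\|^{m_0})>0$ for some $\epsilon>0$. With $N=N_0(n,p,\max(d,m_0),m_0)$, Theorem 1 then gives both implications.

By rescaling time and $V$, we may assume that all coefficients lie in $I$. There is then $t_*>0$, depending only on $n,p,d$, for which the flow is analytic in $(t,x,u)$ and the coefficients on a neighborhood of the compact set given by $0\le t\le t_*$, $\|x\|\le1$, $u\in I^p$ and coefficients in $I$. Consider, for $0<r\le1$,
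$$\Gamma(r)=\min_{\|x\|=r}\ \max_q\ \min_{0\le t\le\ell}\big(-\dot V_q(\Phi_q^tx)\big),\qquad \Gamma_0(r)=\min_{\|x\|=r}V(x).$$
These form families definable in $\mathbb R_{\rm an}$, with the coefficients and $\ell\in(0,t_*]$ as parameters. Let $m_1$ be an even exponent given by (U) for both families, and put $m_0=m_1^2$.

Assume $\delta(\alpha)>0$, and take $\ell=\min(t_*,\delta(\alpha)/2)$. For $x\in P^*\setminus\{0\}$, the arc of mode $\hat q(x)$ avoids the origin on $[0,\ell]$. Otherwise $V$ would remain zero until time $2\ell$, so the origin would be an equilibrium of that mode, contradicting uniqueness of solutions. Hence $\Gamma(r)>0$ for small $r$.

By (U), every small $x\ne0$ has a mode with $-\dot V_q(y)\ge\|x\|^{m_1}$ at all points $y=\Phi_q^tx$, $t\le\ell$. By (U) for $\Gamma_0$ and compactness of $P$,
$$\|y\|^{m_1}\le CV(y)\le CV(x)\le C\|x\|.$$
So $-\dot V_q(y)\ge c\|y\|^{m_0}$ on this arc.

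At the origin, the mode $\hat q(0)$ is at rest and can be held forever. Outside a fixed ball, each state of $P^*$ has a mode with $\dot V_q\le-c$, and $\dot V_q\le-c/2$ persists for a uniform time. Thus $\delta(\epsilon\|x\|^{m_0})>0$ for small $\epsilon$.

Finally, assume (2). We repeat the estimate of [1]. For $x\in P^*\setminus\{0\}$, choose $q$ with $\dot V_q(x)<-\epsilon_q\phi_q(x)$. While the arc is in $P$,
$$\phi_q(x(t))\le e^{\Lambda t}\phi_q(x),\qquad \dot V_q(x(t))\le(-\epsilon_q+\Lambda te^{\Lambda t})\phi_q(x).$$
So $\dot V_q\le-\epsilon_q\phi_q/2$ for a time independent of $x$. At the origin, use a mode that vanishes there. Condition 1 therefore holds with $\alpha_q(x)=\min(\epsilon_q\phi_q(x)/2,\|x\|)$. ∎

### Proof of Theorem 3

By [15], no algorithm decides whether a homogeneous polynomial vector field $G$ with rational coefficients is globally asymptotically stable. Given $G$ of degree $d\ge1$ on $\mathbb R^n$, define two modes on $\mathbb R\times\mathbb R^n$ by
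$$\dot x=-x\pm\|y\|^2,\qquad \dot y=x^2G(y)+(x^2-\|y\|^6)\|y\|^{2d}y.$$
For $V=(x^2+\|y\|^2)/2$, we have $\min_\pm\dot V_\pm\le-x^2/2-\|y\|^{2d+8}$ near the origin. So $V$ is a CLF there. We show that the plant is locally asymptotically stabilizable with a dwell time exactly when $G$ is globally asymptotically stable.

*Suppose $G$ is globally asymptotically stable.* By [21], there is a positive definite $C^1$ function $W$, homogeneous of degree two, with $\nabla W\cdot G\le-c\|y\|^{d+1}$. In either mode and for small $y$,
$$\dot W\le x^2\big(-c\|y\|^{d+1}+2\|y\|^{2d}W\big)-2\|y\|^{2d+6}W\le-2\|y\|^{2d+6}W.$$
So $y$ stays small and tends to zero, and then so does $x$. A constant mode is stabilizing.

*Suppose $G$ is not globally asymptotically stable.* Then some solution $\eta$ of $\eta'=G(\eta)$, with $\eta(0)=y_0\ne0$, satisfies $\|\eta\|\ge\|y_0\|/2$ throughout its forward interval of existence. Otherwise, by compactness of the unit sphere and homogeneity, every solution would repeatedly halve its norm with uniformly bounded relative overshoot, and $G$ would be globally asymptotically stable. By homogeneity, $y_0$ can be taken arbitrarily small.

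Consider any trace from $(0,y_0)$. Define $a$ and $s$ by $a(0)=s(0)=0$ and
$$\dot a=(x^2-\|y\|^6)\|y\|^{2d},\qquad \dot s=x^2e^{(d-1)a}.$$
Then $y(t)=e^{a(t)}\eta(s(t))$, so $\|y(t)\|\ge e^{a(t)}\|y_0\|/2$.

Assume that the trace has dwell time $\delta\in(0,1]$ and tends to zero. Cut the time axis into windows of length between $\delta/2$ and $\delta$, each with a constant mode. On a sufficiently late window, $\|y\|$ stays within a factor of two of its initial value $R>0$, because $\frac{d}{dt}\log\|y\|\to0$.

Multiply $\pm\|y\|^2=\dot x+x$ by the tent function of height one on the window, and integrate by parts. This gives $R^2\le C\int|x|$, and hence $\int x^2\ge cR^4$, with constants depending only on $\delta$. The increment of $a$ over the window is therefore at least $cR^{2d+4}-CR^{2d+6}$, which is positive for small $R$.

So $a$ is bounded below at the ends of the windows, contradicting $y\to0$. No trace from $(0,y_0)$ with a positive dwell time converges to the origin. ∎
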